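\documentclass[pre,amsmath,amssymb,onecolumn,notitlepage]{revtex4-1}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathbf{1}}

\begin{document}

\title{A short derivation of the biorthogonal structure of four ensembles\\
built from Gaussian Wigner and Wishart matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Kumar obtained the matrix densities, biorthogonal eigenvalue densities and
correlation functions of four ensembles built from two independent complex
matrices: a ratio of Wishart matrices, the weighted sum and the product of a
Gaussian Wigner and a Wishart matrix, and the weighted sum of an uncorrelated
and a correlated Wishart matrix. We give a short, self-contained proof of
these results for every dimension $n$, all positive weights and all real
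degrees of freedom not smaller than $n$. For the ratio and the product, the
matrix density refers to a Hermitian matrix with the same spectrum. All four
eigenvalue densities come from one criterion on the generating function of the
diagonal entries, which follows from the Jacobian of the Schur decomposition.
The difficult case, a Wishart matrix times an indefinite matrix, reduces to
Cauchy's determinant. No group integral formula, transform inversion formula or
induction is used.
\end{abstract}

\maketitle

\section{Introduction}
\label{Sec1}

The Gaussian Wigner and Wishart ensembles are the two basic solvable models of
random matrix theory~\cite{Mehta,Forrester}. Applications often call for a
combination of them. Sums and ratios of Wishart matrices describe multiantenna
channels~\cite{TV}, and a Wigner matrix added to Wishart matrices models the
Hessian in random supergravity~\cite{MMW}. Kumar~\cite{Kumar2015}, continuing
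Ref.~\cite{Kumar2014}, studied four such combinations of complex matrices. For
each he found an explicit biorthogonal eigenvalue density, and he wrote all
correlation functions as bordered determinants. His derivation uses matrix
delta functions, Ingham--Siegel integrals and the
Harish-Chandra--Itzykson--Zuber (HCIZ) formula.

Later work, reviewed in Ref.~\cite{Memoriam}, treats sums and products by
different methods. Sums are handled by the HCIZ formula~\cite{CKW}, by
rank-one updates~\cite{Kuijlaars}, or, most economically, by the spherical
transform of Kuijlaars and Rom\'an~\cite{KR}, which rests on the HCIZ formula
and Fourier inversion. Products of positive matrices are covered in
Ref.~\cite{KS}. The Wigner--Wishart product is harder because one factor is
indefinite. Forrester, Ipsen and Liu observed that the original derivation is
incomplete in this case~\cite[Remark~5]{FIL}. They proved the missing formula
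in three ways: by a recursion in the rank, as a limit of an inverse Laplace
transform due to Forrester and Rains~\cite{FR}, and by an HCIZ integral over a
noncompact group. Kieburg~\cite{Kieburg} gave a further proof by constructing
and inverting a multiplicative spherical transform for indefinite matrices.

Here we derive all four ensembles from a single criterion, Eq.~\eqref{crit}.
It recognizes a biorthogonal density from the generating function of the
diagonal entries, provided that the matrix is unitarily invariant and
exponential moments exist. The sums follow by inspection. So does the
indefinite product, because its generating function, with the indefinite
factor held fixed, is Cauchy's determinant up to Vandermonde factors. The
signs of the eigenvalues need no separate discussion. The only spectral
Jacobian needed for the eigenvalue densities is Ginibre's~\cite{Ginibre}, and
we include its derivation.

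The final formulas are known; our contribution is the shorter route to them.
The criterion is a form of the spherical transform of a polynomial
ensemble~\cite{KR} and is closely related to the derivative
principle~\cite{KZ}. We deduce it directly from the Gaussian isometry by which
Miglioli~\cite{Miglioli} proved the HCIZ formula; see also Ref.~\cite{EPF}.
The idea of approaching a product through its additive Laplace transform
appears in Refs.~\cite{FR,FIL}, and that of changing the degrees of freedom by
a power of the determinant in Ref.~\cite{IK}. For the correlation functions we
use a generating function in the manner of Tracy and Widom~\cite{TW}.

Section~\ref{Sec2} states the result and the criterion, and derives the rules
for sums and products. Sections~\ref{Sec3}--\ref{Sec6} apply them to the four
ensembles, and Sec.~\ref{Sec7} concludes. The formula for the correlation
functions is proved in Appendix~\ref{AppA} and the criterion in
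Appendix~\ref{AppB}.

\section{Biorthogonal ensembles}
\label{Sec2}

\subsection{Joint density and correlation function}

Matrices are $n\times n$ unless stated otherwise, eigenvalues are unordered,
and $\Delta(\lambda)=\prod_{j>k}(\lambda_j-\lambda_k)$. We are concerned with
biorthogonal densities~\cite{Borodin} of the form
\begin{equation}
\label{biortho}
P(\lambda)=C\,\Delta(\lambda)\det[\varphi_j(\lambda_k)],\qquad
\varphi_j=w f_j,
\end{equation}
for which the moments
\begin{equation}
\label{hjk}
h_{j,k}=\int dx\,w(x)f_j(x)\,x^{k-1},\qquad j,k=1,\dots,n,
\end{equation}
converge absolutely. Expanding two determinants gives Andr\'eief's identity
\begin{equation}
\label{andreief}
\int\det[u_j(x_k)]\det[v_j(x_k)]\prod_{k=1}^n d\rho(x_k)
=n!\,\det\Big[\int u_jv_k\,d\rho\Big],
\end{equation}
so that $C^{-1}=n!\det h$. For $1\le r\le n$, the correlation function
$R_r=\frac{n!}{(n-r)!}\int P\,d\lambda_{r+1}\cdots d\lambda_n$
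equals~\cite{KG,Kumar2015}
\begin{equation}
\label{corr}
R_r(\lambda_1,\dots,\lambda_r)=(-1)^r\,n!\,C\prod_{l=1}^r w(\lambda_l)\,
\det\begin{pmatrix}
0_{r\times r}&[\lambda_l^{k-1}]_{r\times n}\\[2pt]
[f_j(\lambda_l)]_{n\times r}&[h_{j,k}]_{n\times n}
\end{pmatrix},
\end{equation}
as we show in Appendix~\ref{AppA}. The marginal density is $R_1/n$.

The result of Ref.~\cite{Kumar2015} can now be stated. \emph{Let $a,b>0$, and
let $n_A,n_B\ge n$ be real. In each of the models \eqref{model1},
\eqref{model2}, \eqref{model3} and \eqref{model4}, with $A$ and $B$
independent, the eigenvalues have the density \eqref{biortho} and the
correlation functions \eqref{corr}. The matrix densities and the data $w$,
$f_j$, $h_{j,k}$ are those given in Secs.~\ref{Sec3}--\ref{Sec6}.}

The ratio and the product are not Hermitian, so we give the density of a
Hermitian matrix similar to each. If $a$ or $b$ vanishes, the model is zero or
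a multiple of a single Wigner or Wishart matrix, which is covered by
Eqs.~\eqref{classical} and \eqref{product} below.

\subsection{A criterion for biorthogonal structure}

Call a random Hermitian matrix $H$ \emph{invariant} if its law is unchanged by
unitary conjugation. Put
\begin{equation}
M_H(t)=\E\exp\Big(\sum_{k=1}^n t_kH_{kk}\Big),\qquad
\hat\varphi(\tau)=\int dx\,e^{\tau x}\varphi(x),\qquad
\kappa=\frac1{1!\,2!\cdots n!}.
\end{equation}
The following criterion is proved in Appendix~\ref{AppB}. \emph{Let $H$ be
invariant, let $C$ and $\varphi_1,\dots,\varphi_n$ be real, and suppose that
$\E\,e^{\epsilon\|H\|}$ and $\int dx\,e^{\epsilon|x|}|\varphi_j(x)|$ are
finite for some $\epsilon>0$. Then the eigenvalues of $H$ have the density
\eqref{biortho} if and only if}
\begin{equation}
\label{crit}
\kappa\,\Delta(t)\,M_H(t)=C\det[\hat\varphi_j(t_k)]
\qquad\text{for all $t$ near $0$.}
\end{equation}

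We write $G$ for a Gaussian Wigner matrix, with density proportional to
$e^{-\tr G^2}$. We write $W_N$ for a Wishart matrix with $N\ge n$ degrees of
freedom, with density proportional to $(\det W)^{N-n}e^{-\tr W}$ on $W>0$.
Both are invariant and have exponential moments, and
\begin{equation}
\label{MGW}
M_G(t)=\prod_k e^{t_k^2/4},\qquad M_{W_N}(t)=\prod_k(1-t_k)^{-N}.
\end{equation}
The first formula holds because the $G_{kk}$ are independent Gaussians of
variance $1/2$. The second follows on substituting $W=RYR^\dagger$ with
$R=\diag(1-t_k)^{-1/2}$. Here and below we use that a congruence
$Y\mapsto RYR^\dagger$ multiplies the flat measure $d[Y]$ on Hermitian
matrices by $|\det R|^{2n}$.

Let $\gamma_\alpha(x)=x^{\alpha-1}e^{-x}/\Gamma(\alpha)$ for $x>0$ and
$\gamma_\alpha(x)=0$ otherwise, so that
$\hat\gamma_\alpha(\tau)=(1-\tau)^{-\alpha}$. We have
$\Delta(t)\propto\det[p_j(t_k)]$ for any polynomials $p_j$ of degree $j-1$.
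With $p_j=e^{-\tau^2/4}\partial_\tau^{j-1}e^{\tau^2/4}$ and
$p_j=(1-\tau)^{j-1}$, respectively, the criterion returns the classical
densities:
\begin{equation}
\label{classical}
\varphi_j(x)=x^{j-1}e^{-x^2}\ \text{ for } G,\qquad
\varphi_j(x)=\gamma_{N-j+1}(x)\ \text{ for } W_N.
\end{equation}

\subsection{Sums and products}

Suppose that $H$ satisfies the hypotheses of the criterion and has the density
\eqref{biortho}. Adding an independent matrix $aW_N$ multiplies $M_H(t)$ by
$\prod_k(1-at_k)^{-N}$, and the $k$th factor can be absorbed in the $k$th
column of Eq.~\eqref{crit}. Hence $H+aW_N$ also has the density
\eqref{biortho}, with the same $C$ and with
\begin{equation}
\label{sum}
\varphi_j(x)\ \longrightarrow\ \int_0^\infty dy\,\gamma_N(y)\,\varphi_j(x-ay).
\end{equation}

For products, let $S$ be a fixed Hermitian matrix whose eigenvalues
$s_1,\dots,s_n$ are distinct and nonzero, \emph{of arbitrary signs}. We claim
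that the eigenvalues of $SW_N$ have the density
\begin{equation}
\label{product}
P(\lambda\,|\,s)=c\,\frac{\Delta(\lambda)}{\Delta(s)}
\det\Big[\frac1{|s_j|}\,\gamma_{N-n+1}\Big(\frac{\lambda_k}{s_j}\Big)\Big],
\end{equation}
where $c$ depends only on $n$ and $N$. For integer $N$ this is the formula of
Ref.~\cite[Theorem~1]{FIL}.

Since $W_N$ is invariant, we may take $S$ diagonal. Let $X$ have independent
standard complex Gaussian entries, so that the $|X_{jk}|^2$ are independent
with density $\gamma_1$. Then $XX^\dagger$ is distributed as $W_n$, both being
invariant with the same $M$. The product $SXX^\dagger$ has the spectrum of the
Hermitian matrix $H=X^\dagger SX$, which is invariant and has exponential
moments. From $\sum_kt_kH_{kk}=\sum_{j,k}s_jt_k|X_{jk}|^2$ and Cauchy's
determinant we get
\begin{equation}
\label{cauchy}
\Delta(t)\,M_H(t)=\frac{\Delta(t)}{\prod_{j,k}(1-s_jt_k)}
=\frac1{\Delta(s)}\det\Big[\frac1{1-s_jt_k}\Big].
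\end{equation}
For either sign of $s_j$, the function $1/(1-s_j\tau)$ is the transform of
$\gamma_1(x/s_j)/|s_j|$. The criterion therefore gives Eq.~\eqref{product} for
$N=n$, with $c=\kappa$.

Up to a constant, the law of $W_N$ is that of $W_n$ weighted by
$(\det W_n)^{N-n}$. This weight is a function of the eigenvalues $\lambda$ of
$SW_n$, because $\det W_n=\prod_k|\lambda_k|/\prod_j|s_j|$. Distributing it
over the rows and columns of the determinant turns $\gamma_1$ into a constant
multiple of $\gamma_{N-n+1}$. This proves Eq.~\eqref{product} for all real
$N\ge n$.

\section{Ratio of two Wishart matrices}
\label{Sec3}

\subsection{Matrix model and probability density}

Let $A$ and $B$ be distributed as $W_{n_A}$ and $W_{n_B}$. The first model is
\begin{equation}
\label{model1}
aA(\Id+bB)^{-1}=AS,\qquad S=a(\Id+bB)^{-1}.
\end{equation}
It is similar to $SA$ and to the positive matrix $H=S^{1/2}AS^{1/2}$. Given
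$B$, the density of $H$ is a constant times
$(\det S)^{-n_A}(\det H)^{n_A-n}e^{-\tr S^{-1}H}$. Averaging over $Y=bB$ gives
\begin{equation}
\mathcal P(H)\propto e^{-\tr H/a}(\det H)^{n_A-n}
\int_{Y>0}d[Y]\,e^{-\tr(b^{-1}\Id+a^{-1}H)Y}
(\det Y)^{n_B-n}\det(\Id+Y)^{n_A}.
\end{equation}
Up to normalization, this integral is the definition of Tricomi's function of
matrix argument, $\Psi(n_B,n_A+n_B+n;\,b^{-1}\Id+a^{-1}H)$.

\subsection{Eigenvalue statistics}

If $B$ has eigenvalues $\mu_j$, then $s_j=a/(1+b\mu_j)$ and
$\Delta(s)\propto\Delta(\mu)\prod_j(1+b\mu_j)^{1-n}$. Multiply
Eq.~\eqref{product}, with $N=n_A$, by the density of $\mu$ from
Eq.~\eqref{classical}. The factor $\Delta(\mu)$ cancels, and integration over
$\mu$ by Eq.~\eqref{andreief} leaves the density \eqref{biortho} with
\begin{equation}
\varphi_j(x)\propto x^{n_A-n}e^{-x/a}\int_0^\infty d\mu\,
\mu^{n_B-j}(1+b\mu)^{n_A}e^{-\mu(1+bx/a)},\qquad x>0.
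\end{equation}
In terms of Tricomi's function
$U(\alpha,\beta;z)=\Gamma(\alpha)^{-1}\int_0^\infty
dy\,y^{\alpha-1}(1+y)^{\beta-\alpha-1}e^{-zy}$, we may thus take
\begin{equation}
w(x)=x^{n_A-n}e^{-x/a},\qquad
f_j(x)=U\Big(n_B-j+1,\,n_A+n_B-j+2;\,\frac1b+\frac xa\Big).
\end{equation}
In Eq.~\eqref{hjk} we integrate over $x$ before $y$. This produces the factor
$\Gamma(n_A-n+k)[a/(1+y)]^{n_A-n+k}$, whence
\begin{equation}
h_{j,k}=a^{n_A-n+k}\,\Gamma(n_A-n+k)\,
U\Big(n_B-j+1,\,n_B+n-j-k+2;\,\frac1b\Big).
\end{equation}

\section{Weighted sum of a Wigner and a Wishart matrix}
\label{Sec4}

\subsection{Matrix model and probability density}

Let $A$ and $B$ be distributed as $G$ and $W_{n_B}$, and let
\begin{equation}
\label{model2}
H=aA+bB.
\end{equation}
Given $B$, the density of $H$ is a constant times $e^{-\tr(H-bB)^2/a^2}$.
Averaging over $Y=bB/a$ gives
\begin{equation}
\mathcal P(H)\propto e^{-\tr H^2/a^2}\int_{Y>0}d[Y]\,(\det Y)^{n_B-n}\,
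e^{-\tr Y^2+\tr(\frac2aH-\frac ab\Id)Y}.
\end{equation}

\subsection{Eigenvalue statistics}

Put $\alpha_j=n_B-j+1$. Equation~\eqref{MGW} and the choice
$p_j=(1-b\tau)^{j-1}$ give
\begin{equation}
\Delta(t)M_H(t)\propto\det\big[e^{a^2t_k^2/4}(1-bt_k)^{-\alpha_j}\big].
\end{equation}
Up to a constant, row $j$ is the transform of the convolution
$\int_0^\infty dy\,e^{-(x-y)^2/a^2}y^{\alpha_j-1}e^{-y/b}$. Setting $y=a\mu$,
we obtain from the criterion the density \eqref{biortho} with
\begin{equation}
\label{f2}
w(x)=e^{-x^2/a^2},\qquad
f_j(x)=\int_0^\infty d\mu\,\mu^{\alpha_j-1}e^{-\mu^2+2u\mu},\qquad
u=\frac xa-\frac a{2b}.
\end{equation}
Expanding $e^{2u\mu}$ and separating even from odd powers yields
\begin{equation}
f_j(x)=\frac12\Gamma\Big(\frac{\alpha_j}2\Big)\,
{}_1F_1\Big(\frac{\alpha_j}2;\frac12;u^2\Big)
+u\,\Gamma\Big(\frac{\alpha_j+1}2\Big)\,
{}_1F_1\Big(\frac{\alpha_j+1}2;\frac32;u^2\Big).
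\end{equation}
For the moments, insert Eq.~\eqref{f2} in Eq.~\eqref{hjk}, substitute
$x=a(\mu+v)$ and expand the power of $\mu+v$. With $q=n_B-j+k$,
\begin{align}
h_{j,k}&=a^k\int_0^\infty d\mu\,\mu^{\alpha_j-1}e^{-a\mu/b}
\int_{-\infty}^\infty dv\,(\mu+v)^{k-1}e^{-v^2}\nonumber\\
&=\frac{\sqrt\pi\,b^q}{a^{n_B-j}}\sum_{0\le2l\le k-1}
\frac{(k-1)!\,\Gamma(q-2l)}{(k-1-2l)!\,l!}\Big(\frac{a^2}{4b^2}\Big)^l
\nonumber\\
&=\frac{\sqrt\pi\,b^q}{a^{n_B-j}}\,\Gamma(q)\,
{}_2F_2\Big(\frac{1-k}2,\frac{2-k}2;\frac{1-q}2,\frac{2-q}2;
\frac{a^2}{4b^2}\Big),
\end{align}
where the hypergeometric series stops at $l=\lfloor(k-1)/2\rfloor$.

\section{Product of a Wigner and a Wishart matrix}
\label{Sec5}

\subsection{Matrix model and probability density}

With $A$ and $B$ as in Sec.~\ref{Sec4}, the third model is
\begin{equation}
\label{model3}
AB,\qquad\text{which is similar to}\qquad H=B^{1/2}AB^{1/2}.
\end{equation}
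Given $B$, the density of $H$ is a constant times
$(\det B)^{-n}e^{-\tr(HB^{-1})^2}$. We average over $Y=B^{-1}$, for which
$d[B]=(\det Y)^{-2n}d[Y]$, and find
\begin{equation}
\label{PH3}
\mathcal P(H)\propto\int_{Y>0}d[Y]\,(\det Y)^{-n_B}\,
e^{-\tr(HY)^2-\tr Y^{-1}}.
\end{equation}
This gives a precise meaning to the formal integral in Ref.~\cite{Kumar2015}.
The integration variable there is to be read as $HY$ with $Y>0$, and its
measure as $(\det H)^n\,d[Y]$.

\subsection{Eigenvalue statistics}

Put $\nu=n_B-n$. Take $S=A$ and $N=n_B$ in Eq.~\eqref{product}, and multiply
by the density of $s$ from Eq.~\eqref{classical}. The factor $\Delta(s)$
cancels, and Eq.~\eqref{andreief} gives the density \eqref{biortho} with
$\varphi_j(x)\propto\int ds\,|s|^{-1}s^{j-1}e^{-s^2}\gamma_{\nu+1}(x/s)$. Only
values of $s$ with the sign of $x$ contribute, so we may take
\begin{equation}
w(x)=|x|^\nu,\qquad
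f_j(x)=(\sgn x)^{j-1}\int_0^\infty d\mu\,\mu^{j-\nu-2}e^{-\mu^2-|x|/\mu}.
\end{equation}
For integer $\nu$, multiplying both $w$ and $f_j$ by $(\sgn x)^\nu$ gives the
convention of Ref.~\cite{Kumar2015}. Since $H$ is invariant, Weyl's
integration formula $P(\lambda)\propto\Delta(\lambda)^2\mathcal P(H)$ also
evaluates Eq.~\eqref{PH3} as a multiple of
$|\det H|^\nu\det[f_j(\lambda_k)]/\Delta(\lambda)$.

Integrating over $x$ before $\mu$, we find for $\operatorname{Re}z>0$
\begin{equation}
\label{mellin}
\int_0^\infty dx\,x^{z-1}w(x)f_j(x)
=\frac12\,\Gamma(\nu+z)\,\Gamma\Big(\frac{j+z-1}2\Big).
\end{equation}
As $wf_j$ has parity $(-1)^{j-1}$, it follows that
\begin{equation}
h_{j,k}=\frac{1+(-1)^{j+k}}2\,\Gamma(\nu+k)\,\Gamma\Big(\frac{j+k-1}2\Big).
\end{equation}
Meijer's function $G^{3,0}_{0,3}(b_1,b_2,b_3\,|\,\cdot)$ is defined by its
Mellin transform $\prod_i\Gamma(z+b_i)$. Equation~\eqref{mellin}, the
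duplication formula for $\Gamma(\nu+z)$ and parity therefore give
\begin{equation}
w(x)f_j(x)=\frac{2^{\nu-j}}{\sqrt\pi}\,x^{j-1}\,
G^{3,0}_{0,3}\Big(\frac{\nu-j+1}2,\frac{\nu-j+2}2,0\,\Big|\,\frac{x^2}4\Big).
\end{equation}

\section{Weighted sum of two Wishart matrices}
\label{Sec6}

\subsection{Matrix model and probability density}

Let $\Sigma>0$ have eigenvalues $\sigma_1,\dots,\sigma_n$. Let $A$ and $B$ be
distributed as $W_{n_A}$ and $\Sigma^{1/2}W_{n_B}\Sigma^{1/2}$, and let
\begin{equation}
\label{model4}
H=aA+bB.
\end{equation}
Put $\nu=n_B-n$, $m=n_A+\nu$ and $K=a^{-1}\Id-b^{-1}\Sigma^{-1}$. In the
convolution of the densities of $aA$ and $bB$, substitute
$bB=H^{1/2}YH^{1/2}$. For $H>0$ this gives
\begin{equation}
\mathcal P(H)\propto(\det H)^m e^{-\tr H/a}\int_{0<Y<\Id}d[Y]\,
(\det Y)^{n_B-n}\det(\Id-Y)^{n_A-n}\,e^{\tr H^{1/2}KH^{1/2}Y}.
\end{equation}
The integral depends only on the spectrum of $H^{1/2}KH^{1/2}$, which is that
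of $KH$. Up to normalization it is Kummer's function of matrix argument,
${}_1\boldsymbol F_1(n_B;n_A+n_B;KH)$.

\subsection{Eigenvalue statistics}

Suppose first that the $\sigma_j$ are distinct. The eigenvalues of $bB$ then
have the density \eqref{product} with $s_j=b\sigma_j$ and $N=n_B$. Because $A$
is invariant, conjugating $B$ by an independent Haar unitary matrix does not
change the law of the spectrum of $H$. This makes $B$ invariant, so the rule
\eqref{sum} applies. We obtain the density \eqref{biortho} with
$C\propto1/\Delta(\sigma)$ and $\varphi_j(x)=\varphi(x;\sigma_j)$, where
\begin{equation}
\label{phi4}
\varphi(x;\sigma)=\sigma^{-\nu-1}x^me^{-x/a}\int_0^1dy\,
y^\nu(1-y)^{n_A-1}e^{(\frac1a-\frac1{b\sigma})xy},\qquad x>0,
\end{equation}
and the constant omitted from $C$ is independent of $\Sigma$. By Euler's
integral for ${}_1F_1$ we may take
\begin{equation}
w(x)=x^me^{-x/a},\qquad
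f_j(x)={}_1F_1\Big(\nu+1;m+1;\Big(\frac1a-\frac1{b\sigma_j}\Big)x\Big).
\end{equation}
Integrating over $x$ before $y$ gives Euler's integral for ${}_2F_1$:
\begin{equation}
h_{j,k}=a^{m+k}\,\Gamma(m+k)\,
{}_2F_1\Big(\nu+1,m+k;m+1;1-\frac a{b\sigma_j}\Big).
\end{equation}
(The arXiv text of Ref.~\cite{Kumar2015} has the misprint $m-n+k$ for the
second parameter.)

Repeated eigenvalues of $\Sigma$ follow by continuity. The ratio
$\det[\varphi(\lambda_k;\sigma_j)]/\Delta(\sigma)$ is a determinant of divided
differences in $\sigma$. The function \eqref{phi4} and its
$\sigma$-derivatives decay exponentially in $x$, locally uniformly in
$\sigma>0$, so dominated convergence applies when some $\sigma_j$ merge. For
an eigenvalue of multiplicity $p$, the corresponding rows of $[f_j]$ and
$[h_{j,k}]$ become the $\sigma$-derivatives of orders $0,\dots,p-1$.

\section{Conclusion and outlook}
\label{Sec7}

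The four ensembles are biorthogonal for a common reason: multiplied by a
Vandermonde determinant, the generating function of the diagonal entries
becomes a determinant of functions of one variable. Adding a Wishart matrix
rescales the columns of this determinant. Multiplying a Wishart matrix $W_n$
by a fixed Hermitian matrix produces Cauchy's determinant, whatever the
signature. After that, only Andr\'eief's identity and one-dimensional
integrals are needed.

The criterion assumes exponential moments, which is why we applied it to the
ratio and the product with one factor held fixed. The same conditioning allows
further Wishart factors to be attached one at a time. The method is specific
to complex matrices, since it depends on the factorization
$|\Delta|^2=\overline\Delta\,\Delta$ of Ginibre's Jacobian. It says nothing
about the real and quaternion models.

\appendix

\section{Correlation function}
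\label{AppA}

Fix $\lambda_1,\dots,\lambda_r$. Let $\Phi=[\varphi_j(\lambda_l)]_{n\times r}$,
$V=[\lambda_l^{k-1}]_{r\times n}$ and $D=\diag(\tau_1,\dots,\tau_r)$.
Equation~\eqref{andreief} for the measure
$d\rho=dx+\sum_l\tau_l\delta_{\lambda_l}$ reads
\begin{equation}
\int P(x)\prod_{k=1}^nd\rho(x_k)=n!\,C\det(h+\Phi DV)
=n!\,C\det\begin{pmatrix}\Id_r&-DV\\ \Phi&h\end{pmatrix}.
\end{equation}
Compare the coefficients of $\tau_1\cdots\tau_r$. On the left, the $r$ point
masses can be assigned to distinct variables in $n!/(n-r)!$ ways, so by the
symmetry of $P$ the coefficient is $R_r$. On the right, $\tau_l$ occurs only
in row $l$, so the coefficient is
$n!\,C\det\big(\begin{smallmatrix}0&-V\\ \Phi&h\end{smallmatrix}\big)$.
Taking $-1$ out of each of the first $r$ rows and $w(\lambda_l)$ out of column
$l$ gives Eq.~\eqref{corr}.

\section{Proof of the criterion}
\label{AppB}

For a real polynomial $p=\sum p_\alpha t^\alpha$ and a power series
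$q=\sum q_\alpha t^\alpha$ in the same variables, define the finite sum
$\langle p,q\rangle=\sum_\alpha\alpha!\,p_\alpha q_\alpha$. Two properties are
immediate on monomials.
\begin{itemize}
\item[(i)] If $q$ is a polynomial, then
$\langle p,q\rangle=\E[\overline{p(\zeta)}\,q(\zeta)]$, where $\zeta$ has
independent standard complex Gaussian components.
\item[(ii)] If $q$ is the Taylor series at $0$ of $\int e^{t\cdot y}d\rho(y)$,
where the signed measure $\rho$ has an exponential moment, then
$\langle p,q\rangle=\int p\,d\rho$.
\end{itemize}

Let $Z$ have independent standard complex Gaussian entries. Its eigenvalues
have Ginibre's density~\cite{Ginibre}
\begin{equation}
\label{ginibre}
\kappa\,|\Delta(z)|^2\prod_k\pi^{-1}e^{-|z_k|^2}.
\end{equation}
We recall the standard derivation. Write $Z=\mathcal UT\mathcal U^\dagger$,
with $\mathcal U$ unitary and $T$ upper triangular with diagonal $z$. The
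eigenvalues are almost surely distinct, and once they are ordered,
$\mathcal U$ is unique up to the phases of its columns. With
$\Omega=\mathcal U^\dagger d\mathcal U$ we have
$\mathcal U^\dagger dZ\,\mathcal U=dT+[\Omega,T]$. For $j>k$, the $(j,k)$
entry of this matrix is $(z_k-z_j)\Omega_{jk}$ plus multiples of entries of
$\Omega$ farther below the diagonal. The Jacobian matrix is therefore
triangular, and its real determinant is $|\Delta(z)|^2$. Since
$\tr ZZ^\dagger=\sum_k|z_k|^2+\sum_{j<k}|T_{jk}|^2$, the variables other than
$z$ integrate to a constant. The normalization follows from (i), as
$\langle\Delta,\Delta\rangle=1/\kappa$.

For a real symmetric polynomial $F$ in $n$ variables, let $F^\sharp(Z)$ be its
value at the eigenvalues of $Z$. This is a real polynomial in
$\tr Z,\tr Z^2,\dots$, and hence in the $n^2$ entries of $Z$. Property (i) in
$n^2$ variables, Eq.~\eqref{ginibre} and property (i) in $n$ variables give
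the isometry of Ref.~\cite{Miglioli},
\begin{equation}
\label{isometry}
\langle F^\sharp,Q^\sharp\rangle=\kappa\,\langle\Delta F,\Delta Q\rangle,
\end{equation}
for real symmetric polynomials $F$ and $Q$. Homogeneous terms of different
degrees are orthogonal, so $Q$ may equally be a symmetric power series, with
$\sharp$ applied degree by degree.

Now let $H$ be as in the criterion. By invariance $M_H$ is symmetric, and
$M_H^\sharp$ is the Taylor series of $\E\,e^{\tr ZH}$. Indeed, in each degree
both are polynomials in the entries of $Z$. They agree for Hermitian $Z$, as
one sees by diagonalizing $Z$, and hence they agree identically. Property (ii)
thus gives
$\langle F^\sharp,M_H^\sharp\rangle=\E\,F^\sharp(H^T)=\E\,F(\lambda)$, where
$\lambda$ is the spectrum of $H$.

Let $P$ be the function \eqref{biortho}, not assumed to be positive. Since
$\det[\hat\varphi_j(t_k)]=\int dx\,e^{t\cdot x}\det[\varphi_j(x_k)]$, property
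(ii) also gives $\int FP\,dx=C\langle\Delta F,\det[\hat\varphi_j(t_k)]\rangle$.
Subtracting and using Eq.~\eqref{isometry}, we arrive at
\begin{equation}
\label{master}
\E\,F(\lambda)-\int_{\mathbb R^n}dx\,F(x)P(x)
=\big\langle\Delta F,\ \kappa\,\Delta M_H-C\det[\hat\varphi_j(t_k)]\big\rangle .
\end{equation}

The left side vanishes for all $F$ exactly when the law of $\lambda$ and the
signed measure $P\,dx$, which are both symmetric, have the same moments. This
happens exactly when they coincide, because the exponential moments make their
Fourier transforms analytic in a neighborhood of $\mathbb R^n$. On the right,
the second argument is a real antisymmetric power series, so each of its
homogeneous parts has the form $\Delta F$. The pairing is positive definite on
real polynomials. Hence the right side vanishes for all $F$ exactly when this
series is zero, which is Eq.~\eqref{crit}.

\end{document}
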